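# A Short Proof of Rendahl's Envelope Theorem for Recursive Economies with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rendahl (2006) showed that the iterates of a concave Bellman equation remain differentiable when inequality constraints bind, and deduced that time iteration on the Euler equation converges. This paper gives a short, elementary proof of both results under the same hypotheses. The return is bounded, smooth and strictly concave, and the feasible set is convex. The constraints are smooth, and the binding ones have independent gradients in the choice variable. Policies are interior to the state space, and iteration starts from a bounded, continuous, concave and differentiable value function. The multiplier is defined by an explicit formula. One inequality, obtained by moving along a feasible straight line, then yields the Euler equation, the sign of the multiplier and the envelope formula together. No duality, separation, implicit function or Kuhn–Tucker theorem is invoked.

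**JEL-classification:** C61, C63.

**Keywords:** Inequality constraints; Envelope theorem; Kuhn–Tucker conditions; Time iteration.

## 1. Introduction

Borrowing limits (Deaton 1991, Aiyagari 1994) and irreversible investment (Christiano and Fisher 2000) are among many features of dynamic economies that place the optimal choice on the boundary of the feasible set. The envelope theorem of Benveniste and Scheinkman (1979), in its usual interior form, does not apply there. Rendahl (2006) showed that, in smooth concave problems with independent binding constraints, each value function produced by value function iteration is nonetheless differentiable. It follows that *time iteration* (Coleman 1990), suitably initialized, generates the same policies as value function iteration and therefore converges.[^1]

Existing arguments follow two main lines. The first works with saddle points. Rendahl writes each Bellman step as a minimax problem, bounds the multipliers, proves them continuous through the dual problem, and squeezes the difference quotient between two Lagrangians. His argument is a version of Corollary 5 in Milgrom and Segal (2002), and Marimon and Werner (2021) develop this line without differentiability. The second line works with supergradients. Rincón-Zapatero and Santos (2009), the closest work, describe the superdifferential of the value function by convex analysis and eliminate the multipliers with a generalized inverse of the constraint Jacobian. Under a further asymptotic condition they also treat the infinite horizon value function, which this paper does not.

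Both lines obtain multipliers from a general theorem and then study the value function in a separate step. This paper shows that one calculation does both jobs. Independence of the binding constraints allows the agent to respond to any change in the state while relaxing those constraints at any chosen rates. The return to doing so is affine in the free parameters and cannot exceed the change in the value function. The Kuhn–Tucker conditions and the envelope formula are read off from the coefficients.

The ingredients have precedents. Bounding a value function along strictly feasible directions is standard in sensitivity analysis (Gauvin and Tolle 1977, Gauvin and Dubeau 1982). Brezhneva, Tret'yakov and Wright (2009) derive the Kuhn–Tucker conditions from linear algebra and the definition of the derivative. That concavity turns a lower bound into a derivative is the idea of Benveniste and Scheinkman; elementary versions appear in Milgrom and Segal (2002, Corollary 3) and Oyama (2013). The contribution here is to combine these ideas in the single inequality (6) below.

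Section 2 contains the proofs and compares them with the alternatives. Section 3 gives two examples, and Section 4 concludes.

## 2. Theory

This section proves the two propositions of Rendahl (2006), under their original numbers. The Bellman equation is

$$v(x,z)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta\,\mathbb E_z\, v(y,z')\},\tag{1}$$

where $\mathbb E_z$ denotes integration over $z'$ with respect to $Q(z,dz')$. The environment is as follows.[^2]

- (i) $X\subset\mathbb R^\ell$ is a convex Borel set, $Z$ is a compact subset of a Euclidean space, and $S=X\times Z$.
- (ii) The transition function $Q$ has the Feller property.
- (iii) $\Gamma$ is continuous, with nonempty compact values in $X$. Each set $A_z=\{(x,y):y\in\Gamma(x,z)\}$ is convex.
- (iv) $F$ is bounded and continuous. Each $F(\cdot,\cdot,z)$ is continuously differentiable and strictly concave on $A_z$.
- (v) $0<\beta<1$.

Let $v_0$ be bounded and continuous on $S$, and concave and differentiable in $x$, with gradient $p_0$.[^3] For $n\ge1$ put

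$$\Phi_n(x,y,z)=F(x,y,z)+\beta\,\mathbb E_z\,v_{n-1}(y,z'),\qquad v_n(x,z)=\max_{y\in\Gamma(x,z)}\Phi_n(x,y,z).\tag{2}$$

Two standard facts, which are also Rendahl's starting point, will be used (Stokey, Lucas and Prescott 1989, Section 9.2). Neither concerns derivatives.

- **(F1)** Each $v_n$ is bounded, continuous and concave in $x$. The maximizer $g_n(x,z)$ in (2) is unique and continuous.
- **(F2)** The $g_n$ converge pointwise to the optimal policy $g$ of (1), and uniformly if $X$ and $Z$ are compact.

The following assumptions are maintained throughout.

**Assumption 1.** *$\Gamma(x,z)=\{y\in X: m(x,y,z)\le0\}$, where $m=(m_1,\dots,m_r)$ is continuously differentiable in $(x,y)$.*

**Assumption 2.** *For all $n\geq 1$ and $(x,z)\in S$, the Jacobian with respect to $y$ of the constraints that bind at $y=g_n(x,z)$ has full row rank.*

**Assumption 3.** *For all $n\geq 1$ and $(x,z)\in S$, $g_n(x,z)\in\operatorname{int}X$.*

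Rendahl also takes each $m_j$ to be convex in $y$, which will not be needed. His third assumption has two alternatives, and each implies the one above.

Gradients and multipliers are row vectors. Subscripts $x$ and $y$ denote derivatives in the first and second arguments, and $s\ll0$ means that every coordinate of $s$ is negative.

**Definition 1.** *Given a function $q:S\to\mathbb R^\ell$, a pair $(y,\mu)$ solves the **Euler system** for $q$ at $(x,z)$ if*

$$\begin{gathered}F_y(x,y,z)+\beta\,\mathbb E_z\,q(y,z')=\mu\, m_y(x,y,z),\\ y\in\Gamma(x,z),\qquad\mu\ge0,\qquad\mu\, m(x,y,z)=0.\end{gathered}\tag{3}$$

***Time iteration** starts from $q_0=p_0$. For $n\ge1$ it takes a solution $(h_n(x,z),\nu_n(x,z))$ of (3) for $q_{n-1}$ and sets $q_n=F_x-\nu_nm_x$, evaluated at $(x,h_n(x,z),z)$.*

The second line of (3) is implicit in Rendahl's definition.

One lemma is needed. It collects familiar properties of concave functions (compare Rockafellar 1970, Sections 23–25). For $f$ concave in $x$ and $x\in\operatorname{int}X$, write

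$$f'(x,z;d)=\lim_{t\downarrow0}\frac{f(x+td,z)-f(x,z)}{t}.$$

**Lemma 1.** *Let $f$ be bounded and continuous on $S$ and concave in $x$. Suppose that $f'(x,z;d)\ge p(x,z)d$ for all $x\in\operatorname{int}X$, $z\in Z$ and $d\in\mathbb R^\ell$. Then, on $\operatorname{int}X\times Z$, the function $p$ is continuous and is the gradient of $f$ in $x$. Moreover, $t\mapsto\mathbb E_z f(x+td,z')$ has derivative $\mathbb E_z\,p(x,z')d$ at $t=0$.*

*Proof.* Fix $d$ and an interior point of $X$. For some $\varepsilon>0$, the quotients $\Delta_t=[f(x+td,z)-f(x,z)]/t$, $0<|t|\le\varepsilon$, are defined for all $x$ near that point. They are continuous in $(x,z)$ and, by concavity, nonincreasing in $t$. The hypothesis, applied to $d$ and $-d$, gives

$$pd\le\sup_{t>0}\Delta_t\le\inf_{t<0}\Delta_t\le pd.\tag{4}$$

Thus $\Delta_t\to pd$ as $t\to0$. Being both a supremum and an infimum of continuous functions, $pd$ is lower and upper semicontinuous. So $f$ has continuous partial derivatives in $x$, given by $p$. The last claim follows by dominated convergence, since $|\Delta_t|\le\max\{|\Delta_\varepsilon|,|\Delta_{-\varepsilon}|\}\le2\sup|f|/\varepsilon$. □

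**Proposition 1.** *Let $n\ge1$. At each $(x,z)\in S$ there is exactly one $\mu_n(x,z)$ such that $(g_n(x,z),\mu_n(x,z))$ solves (3) for $q=p_{n-1}$. Define*

$$p_n(x,z)=F_x(x,g_n(x,z),z)-\mu_n(x,z)\,m_x(x,g_n(x,z),z).\tag{5}$$

*Then $v_n$ is continuously differentiable in $x\in\operatorname{int}X$, with gradient $p_n$.*

*Proof.* By induction, $v_{n-1}$ has gradient $p_{n-1}$ on $\operatorname{int}X$. Fix $(x,z)\in S$, let $y=g_n(x,z)$, and evaluate all derivatives at $(x,y,z)$. Let $M$ be the vector of binding constraints. By Assumption 2 there is a matrix $R$ with $M_yR=I$. Put

$$b=F_y+\beta\,\mathbb E_z\,p_{n-1}(y,z'),\qquad \lambda=bR.$$

If no constraint binds, all terms involving $M$, $R$, $\lambda$ or $s$ below are absent.

Take any $d,u\in\mathbb R^\ell$ and any $s\ll0$, with $d=0$ if $x\notin\operatorname{int}X$. Set

$$w=u+R(s-M_xd-M_yu),\qquad\text{so that}\qquad M_xd+M_yw=s.$$

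Consider the line $(x+td,\,y+tw)$ for small $t>0$. It stays in $X\times X$ by Assumption 3. Along it, the binding constraints equal $ts+o(t)\ll0$ and the others remain slack. The line is therefore feasible, so

$$v_n(x+td,z)\ge\Phi_n(x+td,\,y+tw,\,z),$$

with equality at $t=0$. By Lemma 1, applied to $v_{n-1}$, the right side has right derivative $F_xd+bw$ at $t=0$. Substituting for $w$,

$$\boxed{\,v_n'(x,z;d)\ \ge\ (F_x-\lambda M_x)\,d+(b-\lambda M_y)\,u+\lambda s\,}\tag{6}$$

First take $d=0$, so that the left side is zero. Since $u$ and $s\ll0$ are arbitrary, $b=\lambda M_y$ and $\lambda\ge0$. Hence $\lambda$, extended by zeros on the slack constraints, is a multiplier $\mu_n$ satisfying (3). It is the only one: any multiplier vanishes on the slack constraints, and $\tilde\lambda M_y=b$ implies $\tilde\lambda=bR$.

Next take $x\in\operatorname{int}X$ and let $s\to0$ in (6). This gives $v_n'(x,z;d)\ge p_n(x,z)d$ for every $d$, and Lemma 1 completes the proof. □

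The second proposition requires only the usual tangent plane argument for the sufficiency of first order conditions. Letting the state vary in that argument also covers candidate solutions on the boundary of $X$.

**Proposition 2.** *For every $n\ge1$ and $(x,z)\in S$, the pair $(g_n(x,z),\mu_n(x,z))$ is the only solution of (3) for $q=p_{n-1}$. Consequently time iteration is well defined, $(h_n,\nu_n)=(g_n,\mu_n)$, and $h_n\to g$ pointwise. The convergence is uniform if $X$ and $Z$ are compact.*

*Proof.* The first claim is proved by induction, together with

$$v_n(x',z)-v_n(x,z)\le p_n(x,z)(x'-x)\qquad\text{for all }x,x'\in X,\ z\in Z.\tag{7}$$

For $n=0$, (7) holds by concavity. Assume it for $n-1$. Let $(y,\mu)$ solve (3) at $(x,z)$ for $q=p_{n-1}$, and let $(x',y')\in A_z$. The segment from $(x,y)$ to $(x',y')$ is feasible, so $\mu m$ is nonpositive along it and zero at its start. Hence

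$$\mu m_x(x'-x)+\mu m_y(y'-y)\le0.$$

Concavity of $F$, inequality (7) for $n-1$ and the first line of (3) then give

$$\begin{aligned}\Phi_n(x',y',z)-\Phi_n(x,y,z)&\le F_x(x'-x)+\mu m_y(y'-y)\\&\le(F_x-\mu m_x)(x'-x).\end{aligned}$$

Taking $x'=x$ shows that $y$ is optimal. So $y=g_n(x,z)$, and $\mu=\mu_n(x,z)$ by Proposition 1. That proposition also shows that this pair is a solution, and applying the inequality to it with $y'=g_n(x',z)$ gives (7) for $n$.

Thus $q_{n-1}=p_{n-1}$ implies $(h_n,\nu_n)=(g_n,\mu_n)$ and $q_n=p_n$. Since $q_0=p_0$, this holds for all $n$, and (F2) gives convergence. □

Continuity of the multipliers, which is Lemma 1 of Rendahl (2006), was never used. It follows afterwards when $m$, $m_y$ and $F_y$ are jointly continuous in $(x,y,z)$. The function $\mathbb E_z v_{n-1}(y,z')$ is continuous (Stokey, Lucas and Prescott 1989, Lemma 9.5), so by Lemma 1 its gradient is continuous too. Hence $b$ is continuous in the state. Near a given state, constraints that are slack at that state stay slack and have zero multipliers. The remaining multipliers equal $bM_y^\top(M_yM_y^\top)^{-1}$, which is continuous.

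### 2.1. Discussion

Relative to Rendahl's proof, the argument removes the minimax representation, the Slater point, the bound on the multipliers and the continuity argument for the dual problem. It also proves that differentiation under the integral is legitimate, which the original assumes in its footnote 9.

The more demanding comparison is with the two shortest proofs that can be assembled from standard theorems.

1. **Supergradients.** Take a supergradient $p$ of $v_n$ at $x$. Then $(x,g_n(x,z))$ maximizes $\Phi_n(x',y',z)-px'$ over $A_z$, and the Kuhn–Tucker theorem and Assumption 2 determine $p$ uniquely. A concave function with a unique supergradient is differentiable (Rockafellar 1970, Theorem 25.1). This is in substance the argument of Rincón-Zapatero and Santos (2009), specialized to one step.

2. **A smooth lower bound.** Use the implicit function theorem to construct a smooth feasible policy through $(x,g_n(x,z))$. Apply the lemma of Benveniste and Scheinkman, or the sandwich lemma of Clausen and Strub (2020), and identify the derivative with the Kuhn–Tucker theorem.

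Both routes need the Kuhn–Tucker theorem. In addition, the first needs the theory of supergradients, and the second needs the implicit function theorem and a sandwich lemma. Both must still justify differentiating the expectation and prove the gradient continuous, which is the work done here by Lemma 1.

The proof of Proposition 1 with $d=0$ is just an elementary proof of the Kuhn–Tucker conditions, which the other routes already require. Keeping $d$ in that calculation adds one term to (6), and that term is the envelope formula. The other tools are then unnecessary.

## 3. Examples

The first example shows what the construction means in a familiar model. The second explains the form of Assumption 2.

### 3.1. Irreversible investment

(Christiano and Fisher 2000) Let $F(k,k',z)=U(Y(k,z)-k')$ and $m=(1-\delta)k-k'$, on a state space where the hypotheses of Section 2 hold. Write $c$ for optimal consumption. Where the constraint binds, $M_x=1-\delta$ and $M_y=R=-1$, so

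$$w=(1-\delta)d-s.$$

Along the line in the proof, the agent carries forward the undepreciated part of any extra capital and invests at the positive rate $-s$. Inequality (6) becomes

$$v_n'(k,z;d)\ge\big[U'(c)Y_k-(1-\delta)\lambda\big]d+\lambda s,\qquad\lambda=U'(c)-\beta\,\mathbb E_z\,p_{n-1}(k',z').$$

Investing cannot raise the value, so $\lambda\ge0$. Letting investment vanish identifies the bracket as the marginal value of capital. Inserting it in (3) yields equation (4) of Rendahl (2006).

### 3.2. The rank condition

Rendahl does not say with respect to which variables the Jacobian is taken. Independence in $(x,y)$ jointly is not enough. Consider a deterministic problem with $X=[-1,1]$, $v_0=0$, $F=-x^2-(y-1)^2$ and the constraints

$$y\le x/2,\qquad y\le-x/2,\qquad y\ge-3/4.$$

Conditions (i)–(v) and Assumptions 1 and 3 hold. At every feasible point, the binding constraints have independent gradients in $(x,y)$. Yet $g_1(x)=-|x|/2$, and

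$$v_1(x)=-1-|x|-\tfrac54x^2$$

has a kink at zero. There $M_y=(1,1)^\top$, which has no right inverse.

## 4. Conclusion

In a smooth, bounded, strictly concave dynamic program with independent binding constraints and policies interior to the state space, one inequality gives both the Kuhn–Tucker conditions and the derivative of each value function iterate. The equivalence of time iteration and value function iteration then follows from a tangent plane argument.

The scope is that of Rendahl's two propositions. Time iteration starts from the gradient of a concave initial value function, such as $v_0=0$, and nothing is claimed for arbitrary initial policies. Differentiability of the limit $v$ is a separate question, for which see Rincón-Zapatero and Santos (2009).

[^1]: Rendahl (2015) is the later journal treatment. Statements and comparisons here refer to the 2006 text.

[^2]: Joint continuity and boundedness of $F$ and $v_0$ are implicit in Rendahl's appeal to (F1) and (F2). As in his paper, $Z$ may instead be countable, with the discrete topology. The proofs are unchanged.

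[^3]: At a boundary point of a domain, a gradient means a first order expansion within that domain. If $v_0$ is differentiable only on $\operatorname{int}X$, Proposition 1 is unaffected, and Proposition 2 holds with the first Euler system posed for $y\in\operatorname{int}X$.
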